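\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tm}{\tau_{\mathrm m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title[Optimality conditions without boundary regularity]{Optimality Conditions for Constrained Stochastic Control and Stopping along Fokker--Planck Characteristics without Boundary Regularity}
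\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the joint control and stopping of a uniformly elliptic diffusion under finitely many expectation constraints on the stopping time and the stopped state. Selim, Ganguly, Pakniyat and Tsiotras derived a Pontryagin-type system for this problem along the characteristics of a score-corrected continuity equation. They assumed that the optimal stopping surface is smooth and that the density, the characteristic flow and the costate are regular. We prove their system for state-dependent stopping, in Fritz John form, without these hypotheses. We assume $C^1$ data with standard growth, a compact control set, an uncontrolled but possibly state-dependent diffusion matrix, and the existence of an optimum among Borel feedbacks and open continuation regions. The proof rests on two results. First, the value function of the Lagrangian problem is almost surely differentiable, jointly in time and space, at the point where an optimal trajectory stops after time zero. Second, the alive density and the exit law of an arbitrary open region with finite exit time are reproduced by a probability measure on characteristics.
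\end{abstract}

\maketitle

\section{Introduction}

In many guidance and planning tasks one chooses a feedback law together with a rule for terminating each trajectory. The specifications often concern the whole ensemble, for instance the mean arrival time or some moments of the final state. Optimality conditions for such problems involve a free boundary, and little is known in advance about its shape. Even with smooth data it can be nowhere differentiable. In this article we establish optimality conditions that hold whatever this boundary looks like.

\textbf{On existing literature:} Our starting point is the work of Selim, Ganguly, Pakniyat and Tsiotras \cite{SGPT}. For state-independent noise and one equality constraint, they write the Fokker--Planck equation as a continuity equation and obtain five necessary conditions along its characteristics \cite[\S4.4]{SGPT}. These are stationarity in the control, a costate equation with a score correction, spatial transversality, feasibility, and a free-time transversality condition. Their theorem assumes a stopping surface of class $C^{1+\alpha/2,2+\alpha}$, a classical solution of the Dirichlet problem for the density, a regular flow with a $C^1$ final-time assignment, and a weakly differentiable costate. It also sets the multiplier of the cost equal to one. The authors leave aside the question of when these hypotheses hold.

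Multiplier rules and duality for constraints in law at a fixed horizon are developed in \cite{Dau,PTZ}, and dynamic programming for constrained control and stopping in \cite{BY}. Dual attainment for transport with a free end time is studied in \cite{DGKP}. These works do not provide a pointwise free-time transversality condition.

That condition amounts to smooth fit in the time variable. De Angelis and Peskir \cite{DAP} prove smooth fit at boundary points that are probabilistically regular, and they point out that the time derivative may fail to exist otherwise. In one dimension and under a sign condition, Blanchet, Dolbeault and Monneau \cite{BDM} obtain its continuity at almost every time. Formulas for the derivatives at Lebesgue-almost every point are given in \cite{DAS}. A Lebesgue-null set can, however, carry the whole exit law. Joint semiconcavity of the value function is known for a finite horizon and smoother data \cite{BCQ,BHL}.

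The score-corrected dynamics is also known as the probability flow ODE. Cont analyses it in the whole space \cite{Con1} and for reflected diffusions in bounded domains \cite{Con2}. In both settings mass is conserved, whereas here it is absorbed on a rough moving set.

\subsection*{Contributions}
Under Assumption~\ref{ass} we prove the following.
\begin{enumerate}[label=\textup{(C-\alph*)},leftmargin=*]
\item \textbf{The optimality system without regularity hypotheses on the solution:} All five conditions hold, in Fritz John form, for every optimal pair made of a Borel feedback and an open continuation region (Theorem~\ref{thm:main}). The existence and regularity of the costate are conclusions. The noise may depend on the state, several equality or inequality constraints are allowed, and stationarity is strengthened to global minimization of the Hamiltonian.

\item \textbf{Almost sure smooth fit in time and space:} With probability one, an optimal trajectory of an unconstrained problem does not stop at an interior singular point of the value function (Theorem~\ref{thm:fit}). No geometric or probabilistic regularity of the boundary is needed, and no sign or monotonicity condition. Here the horizon may be finite or infinite and the diffusion matrix may be controlled. To our knowledge this is new even for Brownian motion without control.

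\item \textbf{The Fokker--Planck transformation in arbitrary open regions:} If the exit time is almost surely finite, there is a probability measure on characteristics that reproduces the alive density and the joint law of the stopping time and the stopped state (Theorem~\ref{thm:flow}).
\end{enumerate}

\textbf{Summary of assumptions:} The data are $C^1$ with standard growth and the noise is uniformly elliptic. As in \cite{SGPT}, an optimum is assumed to exist. We ask more than \cite{SGPT} on two points: the control set is compact, and $\sigma$ is $C^1$ in time. Optimality refers to all open continuation regions, which is the class of their stochastic problem (P0), and not only to regions with smooth boundary. We do not claim that the measure on characteristics is unique, or that the final time is a function of the initial state. The variant of \cite{SGPT} with one deterministic final time has no free boundary and is not revisited.

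Section~\ref{sec:pre} fixes the setting and lists the published results that we use. The problem is posed in \S\ref{sec:prob}. Section~\ref{sec:main} contains the three theorems and examples showing their limits. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:proof}.

\section{Preliminaries and background}\label{sec:pre}

\subsection*{Notation}
Points of $\ZZ=[0,\infty)\times\R^n$ are written $z=(t,x)$. The derivative in $z$ is $\partial$, while $\nabla$ and $\dv$ act on $x$ only. The space $W^{1,2}_p$ consists of functions with one time derivative and two space derivatives in $L^p$. A \emph{modulus} is a nondecreasing function $\omega$ with $\omega(0+)=0$. Constants $C$ may change from line to line.

\subsection{Background Theory}
The state obeys
\begin{equation}\label{sde}
\mathrm dX_s=f(Z_s,u_s)\dd s+\sigma(Z_s)\dd W_s,\qquad Z_s=(s,X_s),
\end{equation}
where $W$ is an $n$-dimensional Brownian motion and $u_s\in U$. Put $a=\sigma\sigma^\top$ and $\mathcal A^v\phi=f(\cdot,v)\cdot\nabla\phi+\frac12\tr(a\nabla^2\phi)$. We are also given costs $L:\ZZ\times U\to\R$ and $\Phi:\ZZ\to\R$, a constraint function $\Psi:\ZZ\to\R^k$, and an initial law $\mu_0$.

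\begin{assumption}[Regularity of the data]\label{ass}
The set $U$ is a compact metric space, and $\mu_0$ has a finite moment of some order $m\ge2$. The maps $f,\sigma,L,\Phi,\Psi$ and their first derivatives in $z$ are continuous in all arguments. For each $N$ there is $C_N$ such that, for $t\le N$,
\begin{gather*}
|\sigma|+|\sigma^{-1}|+|\partial\sigma|+|\nabla f|\le C_N,\qquad |\partial_tf|\le C_N(1+|x|),\\
|g|+|\partial g|\le C_N(1+|x|)^m\quad\text{for }g=L,\Phi,\Psi .
\end{gather*}
\end{assumption}

A \emph{controlled process} is a solution of \eqref{sde} with progressively measurable $u$, on any filtered probability space satisfying the usual conditions. A \emph{strategy} is a controlled process together with a stopping time $\tau$. It starts at time $0$ with $X_0\sim\mu_0$ unless we say otherwise. For $t<t'\le N$, Gronwall's lemma and the exponential martingale inequality give
\begin{equation}\label{mom}
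\sup_{t\le s\le t'}|X_s|\le C(1+|X_t|+M),\qquad \Prob(M>r)\le 2n\,e^{-r^2/(C(t'-t))},
\end{equation}
where $M=\sup_{s\le t'}|\int_t^s\sigma\dd W|$ and $C$ depends only on $N$ and the data.

We use the following published results.
\begin{enumerate}[label=\textup{(T\arabic*)},leftmargin=*]
\item\label{T1} \emph{Semiconcave functions} \cite[Ch.~2--3]{CS}. A function $V$ is locally semiconcave if, near each point and for some modulus $\omega$,
\[
cV(z_1)+(1-c)V(z_2)-V(cz_1+(1-c)z_2)\le c(1-c)|z_1-z_2|\,\omega(|z_1-z_2|)
\]
for $c\in[0,1]$. Such a function is locally Lipschitz. Its superdifferential $\partial^+V(z)$ is nonempty and compact, has closed graph, and is a singleton exactly where $V$ is differentiable. Its one-sided directional derivative is $V'(z;e)=\min_{p\in\partial^+V(z)}p\cdot e$.

\item\label{T2} \emph{Harnack inequality} (\cite{KS}; see \cite{KST} for viscosity solutions). Let $w\ge0$ be continuous on $[s,s+2r^2]\times\overline B_{2r}(y)$, where $r\le1$ and $r|f|\le C$. Suppose that $|\partial_tw+\max_v\mathcal A^vw|\le h$ inside, in the viscosity sense, for a constant $h$. Then $w(s+r^2,y')\le C_0(w(s,y)+h)$ for $|y'-y|\le r$. The constant $C_0\ge1$ depends only on $n$, $C$ and the ellipticity bounds.

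\item\label{T3} \emph{Fokker--Planck equations.} Let $b$ be Borel with $|b|\le C(1+|x|)$. A nonnegative locally finite measure that solves $\partial_t\rho+\dv(b\rho)=\frac12\partial_{ij}(a_{ij}\rho)$ in an open set has a locally H\"older density. Its local H\"older norms are controlled by its local mass and the bounds on the coefficients (\cite[\S6.4]{BKRS}, \cite{AS}). The Cauchy problem has a unique solution among weakly continuous curves of nonnegative measures with constant mass and bounded first moments. This follows from the superposition principle \cite{Tre} and uniqueness in law for the SDE.

\item\label{T4} \emph{Smirnov's decomposition} (\cite{Smi}, \cite[Thm.~5.1]{PaS}). Let $F\in L^1(\R^d;\R^d)$ have divergence $\alpha-\beta$, with $\alpha,\beta$ finite, nonnegative and mutually singular. Suppose that no nonzero field $\vartheta F$ with $0\le\vartheta\le1$ is divergence-free. Then there is a finite measure $\Lambda$ on rectifiable arcs $\gamma$ whose initial and final points have laws $\alpha$ and $\beta$, and
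\[
\int|F|=\int\operatorname{length}(\gamma)\dd\Lambda,\qquad \int\Xi\cdot F=\iint\Xi(\gamma)\cdot\dot\gamma\dd s\dd\Lambda
\]
for every bounded Borel field $\Xi$.
\end{enumerate}

\section{The central problem}\label{sec:prob}

\subsection{Problem Formulation}
A strategy is \emph{admissible} if $\tau<\infty$ almost surely and
\[
\E\Big[\int_0^\tau|L(Z_s,u_s)|\dd s+\sup_{s\le\tau}\big(|\Phi|+|\Psi|\big)(Z_s)\Big]<\infty .
\]
By \eqref{mom}, every strategy with bounded $\tau$ is admissible.

A \emph{feedback pair} $(u,D)$ consists of a Borel map $u:\ZZ\to U$ and a relatively open set $D\subset\ZZ$. By Girsanov's theorem, \eqref{sde} with $u_s=u(Z_s)$ has a weak solution that is unique in law. We stop it at $\tau=\inf\{s\ge0:Z_s\notin D\}$. Every such $D$ has the form $\{g<0\}$ with $g$ Lipschitz, so these are the stopping rules of \cite{SGPT}.

\begin{mdframed}
\textbf{Problem (P):} Given a closed convex set $K\subset\R^k$, minimize
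\[
\mathcal J=\E\Big[\int_0^\tau L(Z_s,u(Z_s))\dd s+\Phi(Z_\tau)\Big]
\]
over admissible feedback pairs subject to $\E\,\Psi(Z_\tau)\in K$.
\end{mdframed}

\subsection{Alive Density and Characteristics}
Consider a feedback pair with $\tau<\infty$ almost surely, and put $b(z)=f(z,u(z))$. Its \emph{exit law} $\nu$ is the law of $Z_\tau$. Its \emph{alive density} $\rho$ is defined by
\[
\int\phi\rho\dd z=\E\int_0^\tau\phi(Z_s)\dd s\qquad\text{for Borel }\phi\ge0 .
\]
Theorem~\ref{thm:flow} shows that $\rho$ exists and has an integrable spatial gradient. The transformed drift is
\begin{equation}\label{ftilde}
\tilde f=b-\frac{\dv(a\rho)}{2\rho}\quad\text{on }\{\rho>0\},\qquad \tilde f=0\quad\text{elsewhere}.
\end{equation}
Since $\nu(D)=0$, the density solves the homogeneous Fokker--Planck equation in $D\cap\{t>0\}$. We take its continuous version there, given by \ref{T3}. The set
\[
D_+=\{z\in D:\ t>0,\ \rho(z)>0\}
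\]
is then open, and $\rho=0$ almost everywhere outside it.

\begin{definition}[Characteristic representation]\label{def:rep}
This is a probability measure $\Lambda$ on pairs $(\tm,x(\cdot))$, with $\tm\in[0,\infty)$ and $x:[0,\tm]\to\R^n$ absolutely continuous, such that, writing $z(t)=(t,x(t))$:
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item\label{R1} $x(0)$ has law $\mu_0$, and $\Lambda$-almost every curve solves $\dot x(t)=\tilde f(z(t))$ for almost every $t$;
\item\label{R2} $\iint_0^{\tm}\phi(z(t))\dd t\dd\Lambda=\int\phi\rho\dd z$ for Borel $\phi\ge0$;
\item\label{R3} $z(\tm)$ has law $\nu$.
\end{enumerate}
\end{definition}

By \ref{R2} and \ref{R3}, the cost and the constraint of the pair are $\Lambda$-averages of the corresponding deterministic quantities.

\subsection{The Value Function}\label{ss:value}
Let $\ell$ and $G$ satisfy the conditions imposed on $L$ and $\Phi$. In this subsection and in \S\ref{ss:fit}, $\sigma$ may also depend on the control, with the same continuity and bounds. For $t\le N$ let
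\[
V_N(z)=\inf\E\Big[\int_t^\tau\ell(Z_s,u_s)\dd s+G(Z_\tau)\Big],
\]
where the infimum runs over strategies started at $z$ with $\tau\le N$. Finite-horizon dynamic programming (\cite[Ch.~3]{Kry}, \cite{EKT,Pha}) gives the following facts.
\begin{enumerate}[label=\textup{(D\arabic*)},leftmargin=*]
\item\label{D1} $V_N$ is continuous, $V_N\le G$, and $|V_N|\le C(N)(1+|x|)^m$. The corresponding infimum from the initial law $\mu_0$ equals $\int V_N(0,\cdot)\dd\mu_0$.
\item\label{D2} Along every controlled process whose initial state has a finite $m$-th moment, $V_N(Z_s)+\int^s\ell$ is a submartingale up to time $N$.
\item\label{D3} $\min\{G-V_N,\ \partial_tV_N+\min_v(\mathcal A^vV_N+\ell(\cdot,v))\}=0$ in $(0,N)\times\R^n$, in the viscosity sense.
\end{enumerate}
For the horizon $T=\infty$ let $V$ be the decreasing limit of $V_N$. For $T<\infty$ let $V=V_T$, and read $N=T$ below. A strategy is \emph{$(\ell,G)$-optimal} if $\tau\le T$ is almost surely finite, $\int_0^\tau|\ell|+\sup_{s\le\tau}|G(Z_s)|$ is integrable, and no strategy with a bounded stopping time at most $T$ has smaller cost.

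\section{Main results}\label{sec:main}

\subsection{Almost Sure Smooth Fit}\label{ss:fit}

\begin{theorem}\label{thm:fit}
Let Assumption~\ref{ass} hold for $f,\sigma,\ell,G,\mu_0$, with $\sigma$ possibly controlled. Let $T\in(0,\infty]$, and suppose that an $(\ell,G)$-optimal strategy exists. Then $V$ is finite and locally semiconcave in $(0,T)\times\R^n$, and $\nabla V$ exists and is continuous there.

Moreover, for every $(\ell,G)$-optimal strategy, almost surely on $\{0<\tau<T\}$, the function $V$ is differentiable at $Z_\tau$ and
\begin{equation}\label{fit}
V(Z_\tau)=G(Z_\tau),\qquad \lim_{z\to Z_\tau}\partial V(z)=\partial V(Z_\tau)=\partial G(Z_\tau).
\end{equation}
The limit is taken over all points of differentiability of $V$.
\end{theorem}

The idea is that a concave kink at the stopping point would be inherited by $V$ at earlier points of the trajectory, where Rademacher's theorem excludes it. It is modelled on the differentiability of deterministic value functions along optimal arcs \cite[Ch.~6--7]{CS}. We need two lemmas. The first replaces discounting.

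\begin{lemma}[Growth]\label{lem:growth}
Let $T=\infty$, and suppose that $V(0,x_*)>-\infty$ for some $x_*$. For $0<t_1<t_2$ there is $C$ such that $|V_N(t,x)|\le Ce^{C|x|^2}$ whenever $t\in[t_1,t_2]$ and $N\ge t_2+1$.
\end{lemma}

\begin{proof}
Mollify $G$ near each unit cube at a scale comparable to $(1+\sup|\partial G|)^{-1}$, the supremum being local, and patch with a partition of unity. This gives a smooth $\hat G$ that satisfies the same conditions as $G$, with $|\hat G-G|\le1$ and $|\nabla^2\hat G|\le C(1+|x|)^{2m}$ for $t\le t_2+1$. The value $\hat V_N$ for the stopping cost $\hat G$ differs from $V_N$ by at most $1$.

Put $w=\hat G-\hat V_N\ge0$. For $R\ge1$ we claim that, in the viscosity sense,
\[
|\partial_tw+\max_v\mathcal A^vw|\le h:=CR^{2m}\qquad\text{in }(0,t_2+1)\times B_R .
\]
The upper bound, and the lower bound on $\{w>0\}$, follow from \ref{D3}. A test function $\phi$ that touches $w$ from above at a zero of $w$ has a local minimum there. Thus $\partial_t\phi+\mathcal A^v\phi\ge0$ at that point, which proves the claim.

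Given $(t,x)$, put $R=2+|x|+|x_*|$, $M=\lceil R^2(t_2+1/t_1)\rceil$ and $r=\sqrt{t/M}$. Then $r\le1/R$ and $|x-x_*|/M\le r$. Apply \ref{T2} $M$ times along the segment from $(0,x_*)$ to $(t,x)$. This gives
\[
w(t,x)\le C_0^M\big(w(0,x_*)+Mh\big).
\]
Finally, $w(0,x_*)\le G(0,x_*)-V(0,x_*)+2$, which does not depend on $N$.
\end{proof}

The second lemma displaces a trajectory in space and time and returns it exactly to its original position. It combines the time change of \cite{BCQ,BHL} with coupling by change of measure, as in \cite{Wan}.

Fix $R\ge1$ and times with $t\ge1/R$ and $t+1/R\le t'\le R$. Consider a controlled process on $[t,t']$ with $|X_t|\le R$, and put $I_s=\int_t^s\ell(Z_r,u_r)\dd r$. For $e\in\R^{1+n}$, the symbol $\mathbf o(e)$ denotes a process or random variable whose supremum in time has $L^p$ norm at most $|e|\omega_p(|e|)$, for every $p<\infty$. The moduli $\omega_p$, the constants and the smallness threshold below depend only on $p$, $R$ and the data.

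\begin{lemma}[Displaced trajectories]\label{lem:shift}
For small $e$ there are continuous adapted processes $Z^e,I^e$, a stopping time $\iota$ and a random variable $\mathcal E>0$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $Z^e_{t'}=Z_{t'}$. Up to time $\iota$, the time and space components of $Z^e-Z$ are at most $|e|$ and $1$ in norm. For $N\ge t'$ and every stopping time $t\le\kappa\le t'\wedge\iota$,
\begin{equation}\label{shiftineq}
\E V_N(Z_t+e)\le\E\big[\mathcal E\,\big(I^e_\kappa+V_N(Z^e_\kappa)\big)\big].
\end{equation}
\item $\Prob(\iota\le t')\le C_p|e|^p$ for every $p$, and
\begin{align*}
Z^e_s&=Z_s+A_se+\mathbf o(e), & G(Z^e_s)&=G(Z_s)+\partial G(Z_s)\cdot A_se+\mathbf o(e),\\
I^e_s&=I_s+B_s\cdot e+\mathbf o(e), & \mathcal E&=1+\xi\cdot e+\mathbf o(e).
\end{align*}
Here $A,B,\xi$ do not depend on $e$, and $\sup|A|$, $\sup|B|$, $|\xi|$ have $L^p$ norm at most $C_p$. Almost surely, $A_s$ is invertible for all $s<t'$.
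\end{enumerate}
\end{lemma}

\begin{proof}
We suppress the argument $u_s$, which is the same in all coefficients. Write $e=(e_0,e')$ and set
\[
\chi(s)=\frac{t'-s}{t'-t},\qquad \theta(s)=s+e_0\chi(s)^2,\qquad Z^e_s=\big(\theta(s),\,X_s+\chi(s)\zeta_s\big).
\]
Here $\zeta$ solves $\zeta_t=e'$ and
\[
\mathrm d\zeta=\chi^{-1}\big[\dot\theta f(Z^e)-f(Z)\big]\dd s+\chi^{-1}\big[\dot\theta^{1/2}\sigma(Z^e)-\sigma(Z)\big]\dd W .
\]
For small $e$ we have $\dot\theta=1+2e_0\chi\dot\chi\in[\frac12,2]$. The coefficients of this equation are uniformly Lipschitz in $\zeta$, and at $\zeta=0$ they are at most $C|e|(1+|X_s|)$. Hence $\zeta$ exists on the closed interval $[t,t']$, and $\|\sup|\zeta|\|_p\le C_p|e|$.

(a) Let $\iota=\inf\{s:|\zeta_s|\ge1\}$, with $\inf\emptyset=\infty$. The process $Y=X+\chi\zeta$ satisfies
\[
\mathrm dY=\dot\theta f(Z^e)\dd s+\dot\theta^{1/2}\sigma(Z^e)\,(\mathrm dW+\gamma\dd s),\qquad \gamma=\dot\chi\,\dot\theta^{-1/2}\sigma(Z^e)^{-1}\zeta .
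\]
Up to time $\iota$, $\gamma$ is bounded by a constant. Let $\mathcal E_s$ be the stochastic exponential of $-\int_t^{s\wedge\iota}\gamma\cdot\mathrm dW$, and put
\[
\mathcal E=\mathcal E_{t'},\qquad I^e_s=\int_t^s\dot\theta\,\ell(Z^e_r)\dd r .
\]
The measure $\mathcal E\Prob$ agrees with $\Prob$ on $\F_t$. Under it, and after the deterministic time change $\theta$, the process $Z^e$ coincides up to $\iota$ with a controlled process started at $Z_t+e$. So \eqref{shiftineq} follows from \ref{D2}. The other statements in (a) are immediate.

(b) The bound on $\Prob(\iota\le t')$ is Markov's inequality. Let $\Delta=Z^e-Z$, so that $|\Delta|\le\chi(|e|+|\zeta|)$. Let $g$ be any of $f,\sigma,\ell,G$ or one of their first derivatives. Then
\begin{equation}\label{unif}
\sup_{s}\sup_{0\le r\le1}|g(Z_s+r\Delta_s)-g(Z_s)|\to0\quad\text{in every }L^p\text{ as }e\to0,
\end{equation}
uniformly over controlled processes. Indeed, $g$ has polynomial growth and is uniformly continuous on compact sets, $U$ is compact, and \eqref{mom} bounds all moments of $\sup|X|$.

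Define the linear maps $\Gamma_s:\R^{1+n}\to\R^n$ by $\Gamma_te=e'$ and
\[
\mathrm d(\Gamma e)=\big[\nabla f\,\Gamma e+e_0(\chi\partial_tf+2\dot\chi f)\big]\dd s+\big[\nabla\sigma\,\Gamma e+e_0(\chi\partial_t\sigma+\dot\chi\sigma)\big]\dd W,
\]
with coefficients evaluated at $Z_s$. By Taylor's formula and \eqref{unif}, $\zeta$ solves the same equation up to errors $\mathbf o(e)$ in the coefficients. The factor $\chi$ in the bound on $\Delta$ cancels $\chi^{-1}$. The Burkholder--Davis--Gundy and Gronwall inequalities give $\zeta=\Gamma e+\mathbf o(e)$.

Together with \eqref{unif}, this proves the first three expansions, with
\[
A_se=(\chi^2e_0,\ \chi\Gamma_se),\qquad B_s\cdot e=\int_t^s\big(\partial\ell\cdot A_re+2e_0\chi\dot\chi\,\ell\big)\dd r .
\]
The restriction of $\Gamma_s$ to $\{e_0=0\}$ is the fundamental matrix of a linear SDE with bounded coefficients, so it is invertible. Hence the block triangular matrix $A_s$ is invertible for $s<t'$.

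Finally, $\sup\mathcal E_s$ is bounded in every $L^p$, and $\mathrm d\mathcal E_s=-\one_{s\le\iota}\mathcal E_s\gamma\cdot\mathrm dW$. Therefore $\|\sup|\mathcal E_s-1|\|_p\le C_p|e|$. Since $\gamma=\dot\chi\sigma(Z)^{-1}\Gamma e+\mathbf o(e)$, the last expansion holds with $\xi\cdot e=-\int_t^{t'}\dot\chi\,(\sigma(Z)^{-1}\Gamma e)\cdot\mathrm dW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
\emph{Step 1: a martingale identity.} Take an $(\ell,G)$-optimal strategy, with random cost $\mathcal C^*=\int_0^\tau\ell+G(Z_\tau)$. Let $\kappa\le\tau$ be a bounded stopping time. For $N\ge\kappa$, \ref{D1} and \ref{D2} give
\[
V_N(Z_\kappa)+\int_0^\kappa\ell\le\E\Big[\int_0^{\tau\wedge N}\ell+G(Z_{\tau\wedge N})\,\Big|\,\F_\kappa\Big].
\]
The left side has expectation at least $\int V_N(0,\cdot)\dd\mu_0\ge\E\,\mathcal C^*$. Pass to the limit in $N$, by monotone convergence on the left and dominated convergence on the right. The resulting inequality must be an equality:
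\begin{equation}\label{mart}
V(Z_\kappa)+\int_0^\kappa\ell=\E[\mathcal C^*\mid\F_\kappa].
\end{equation}
The choice $\kappa=0$ verifies the hypothesis of Lemma~\ref{lem:growth}. The choice $\kappa=\tau\wedge N$ gives $V(Z_\tau)=G(Z_\tau)$ almost surely.

\emph{Step 2: semiconcavity.} Fix $z_0=(t_0,x_0)$ with $0<t_0<T$. By Lemma~\ref{lem:growth}, or by \ref{D1} if $T<\infty$, $V$ is finite near $z_0$. By the same bounds and \eqref{mom}, we can choose $\delta<t_0/2$ so small that $t'=t_0+2\delta<T$ and
\[
\|V_N(Z_{t'})\|_4\le C
\]
for all large $N$ and all controlled processes started in $B_\delta(z_0)$.

Take a strategy started at $z\in B_\delta(z_0)$ with $\tau\le N$. With $\kappa=\tau\wedge t'\wedge\iota$, put
\begin{align*}
\mathcal C&=I_{\tau\wedge t'}+G(Z_\tau)\one_{\tau<t'}+V_N(Z_{t'})\one_{\tau\ge t'},\\
\mathcal C^e&=I^e_\kappa+G(Z^e_\kappa)\one_{\kappa<t'}+V_N(Z_{t'})\one_{\kappa=t'} .
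\end{align*}
Both are bounded in $L^4$. By \ref{D2}, $\E\,\mathcal C$ is at most the cost of the strategy. By Lemma~\ref{lem:shift}(a) and $V_N\le G$, we have $V_N(z+e)\le\E[\mathcal E\mathcal C^e]$.

On $\{\iota>t'\}$ the terms containing $V_N$ in $\mathcal C$ and $\mathcal C^e$ coincide. The complementary event has probability $O(|e|^8)$, so it contributes $O(|e|^2)$ in $L^2$. Lemma~\ref{lem:shift}(b) therefore gives
\[
\|\mathcal C^e-\mathcal C-\pi\cdot e\|_2\le|e|\omega(|e|),\qquad \pi=B_{\tau\wedge t'}+A_\tau^\top\partial G(Z_\tau)\one_{\tau<t'} .
\]
It follows, with a larger modulus, that
\[
V_N(z+e)\le\E\,\mathcal C+p\cdot e+|e|\omega(|e|),\qquad p=\E[\pi+\mathcal C\xi],\quad |p|\le C .
\]
Neither $C$ nor $\omega$ depends on $z$, $N$ or the strategy.

Choose strategies whose costs tend to $V(z)$, and a subsequence along which $p$ converges to some $p_z$. Then
\[
V(z+e)\le V(z)+p_z\cdot e+|e|\omega(|e|)
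\]
for all small $e$, uniformly in $z\in B_\delta(z_0)$. Apply this at $z=cz_1+(1-c)z_2$ with $e=z_1-z$ and $e=z_2-z$, and average with weights $c$ and $1-c$. This proves local semiconcavity.

\emph{Step 3: the spatial gradient.} Let $p^1,p^2\in\partial^+V(z)$. Then
\[
V(z+e)\le V(z)+\tfrac12(p^1+p^2)\cdot e-\tfrac12|(p^1-p^2)\cdot e|+o(|e|).
\]
Run the process from $z$ with a constant control. Stop it at the time $\kappa$ at which it reaches time $t+h$ or leaves a small ball, and put $e=Z_\kappa-z$. Then $|\E e|+\E|e|^2\le Ch$, and $e/\sqrt h$ converges in law to $(0,\mathcal N)$ with $\mathcal N$ a nondegenerate Gaussian vector.

If the spatial components of $p^1$ and $p^2$ differ, it follows that $\E V(Z_\kappa)\le V(z)-c\sqrt h$ for some $c>0$ and all small $h$. But \ref{D2} gives $\E V(Z_\kappa)\ge V(z)-Ch$ in the limit of large $N$. So the spatial components agree. By \ref{T1}, $\nabla V$ exists and is continuous.

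\emph{Step 4: propagation of differentiability.} Return to the optimal strategy. The set where $V$ is not differentiable is Lebesgue-null. By Krylov's estimate \cite[Ch.~2, \S2]{Kry}, $Z$ spends no time in a null set. Hence, for almost every $t\in(0,T)$, $V$ is almost surely differentiable at $Z_t$.

Fix such a $t$, times $t<t_1<t'<T$, and a large $R$. Condition on the $\F_t$-measurable event $\{t<\tau,\ |X_t|<R\}$, if it has positive probability. Put
\[
\kappa=\tau\wedge t_1\wedge\inf\{s\ge t:|X_s|\ge R\}.
\]
By \eqref{mart}, $\E V(Z_t)=\E[I_\kappa+V(Z_\kappa)]$.

Use \eqref{shiftineq} with $\kappa\wedge\iota$. Up to that time $Z^e$ stays in a fixed compact subset of $(0,T)\times\R^n$, on which $V$ is Lipschitz. So we may replace $V_N$ by $V$. Subtracting the preceding identity and using Lemma~\ref{lem:shift}(b), we obtain
\[
\E\big[V(Z_t+e)-V(Z_t)\big]\le q\cdot e+\E\big[\one_{\iota>t'}\big(V(Z^e_\kappa)-V(Z_\kappa)\big)\big]+o(|e|),
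\]
where $q=\E[B_\kappa+(I_\kappa+V(Z_\kappa))\xi]$. Replace $e$ by $he$, divide by $h$ and let $h\downarrow0$. The difference quotients converge in probability and are bounded in $L^2$. Thus
\[
\E[\partial V(Z_t)]\cdot e\le q\cdot e+\E\,V'(Z_\kappa;A_\kappa e)\qquad\text{for all }e\in\R^{1+n}.
\]
Add the inequalities for $e$ and $-e$. By \ref{T1},
\[
0\le\E\Big[\min_{p\in\partial^+V(Z_\kappa)}p\cdot A_\kappa e-\max_{p\in\partial^+V(Z_\kappa)}p\cdot A_\kappa e\Big].
\]
The integrand is nonpositive, so it vanishes almost surely. Let $e$ run through a basis. Since $A_\kappa$ is invertible, $\partial^+V(Z_\kappa)$ is almost surely a singleton.

We have $\kappa=\tau$ on $\{t<\tau<t_1,\ \sup_{[t,\tau]}|X|<R\}$, and countably many such events cover $\{0<\tau<T\}$. So $V$ is almost surely differentiable at $Z_\tau$ on this event. The nonnegative function $G-V$ vanishes at $Z_\tau$, whence $\partial V=\partial G$ there. The limit in \eqref{fit} holds because $\partial^+V$ is locally bounded and has closed graph.
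\end{proof}

\subsection{Fokker--Planck Transformation in Arbitrary Open Regions}
From now on $\sigma$ does not depend on the control.

\begin{theorem}\label{thm:flow}
Let Assumption~\ref{ass} hold, and let $(u,D)$ be a feedback pair with $\tau<\infty$ almost surely. There is $s=s(n)>1$ such that the alive density exists and
\[
\rho,\ \nabla\rho\in(L^1\cap L^s)\big((0,N)\times\R^n\big)\qquad\text{for every }N .
\]
Moreover, the pair has a characteristic representation.
\end{theorem}

The gradient estimate adapts the method of Boccardo and Gallou\"et for measure data \cite{BG} and the mollification technique of \cite[\S7.4]{BKRS}. The use of Smirnov's theorem in space-time follows \cite{BB}.

\begin{proof}
\emph{Step 1: the gradient estimate.} Let $\bar\mu$ be the occupation measure of $Z$ up to $\tau\wedge N$. Let $\alpha$ and $\beta$ be the laws of $Z_0$ and $Z_{\tau\wedge N}$. It\^o's formula gives, in $\R^{1+n}$,
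\[
\partial_t\bar\mu+\dv(b\bar\mu)-\tfrac12\partial_{ij}(a_{ij}\bar\mu)=\alpha-\beta .
\]
Extend $a$ from $0\le t\le N$ so that it is constant in $t$ on each side. It is then Lipschitz and uniformly elliptic on $\R^{1+n}$.

Let $\varphi(z)=c(1+|z|^2)^{-n-3}$ have integral one. Put $\varphi_\eps=\eps^{-n-1}\varphi(\cdot/\eps)$ and $r=\bar\mu*\varphi_\eps$, with $\eps\le1$. We may assume $\bar\mu\ne0$. Then $r$ is positive and smooth, and each of its derivatives is at most $C_\eps r$. Uniformly in $\eps$,
\[
\sup_t\int r(t,x)\dd x\le1,\qquad\int(1+|z|^2)\,r\dd z\le C .
\]
Convolving the equation gives
\begin{equation}\label{moll}
\partial_tr+\dv\big(g-\tfrac12a\nabla r\big)=(\alpha-\beta)*\varphi_\eps,
\end{equation}
where
\[
g(z)=(b\bar\mu)*\varphi_\eps(z)-\tfrac12\int\big(a(z')-a(z)\big)\nabla\varphi_\eps(z-z')\,\bar\mu(\mathrm dz').
\]
The last integral is at most $Cr$ in norm, because $|z||\nabla\varphi_\eps(z)|\le C\varphi_\eps(z)$. The Cauchy--Schwarz inequality and \eqref{mom} then give
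\[
\int\frac{|g|^2}{r}\le C\int(1+|b|^2)\dd\bar\mu\le C .
\]

Let $\delta=1/(n+3)$ and $\psi(r)=r^\delta/(1+r^\delta)$. Then
\[
0\le\psi\le1,\qquad\psi'(r)\le1/r,\qquad1/\psi'(r)\le C(r^{1-\delta}+r^{1+\delta}).
\]
Multiply \eqref{moll} by $\psi(r)$ and integrate over $\R^{1+n}$. The time derivative contributes zero, so
\[
\tfrac12\int\psi'(r)\,a\nabla r\cdot\nabla r\le1+\int\psi'(r)\,g\cdot\nabla r .
\]
Young's inequality yields $\int\psi'(r)|\nabla r|^2\le C$.

Put $\mathcal I=\int|\nabla r|\dd z$, which is finite. H\"older's inequality and the moment bound give $\int r^{1-\delta}\le C$. The Sobolev inequality in $x$ and the bound $\int r\dd x\le1$ give $\int r^{1+1/n}\le C\mathcal I$. Hence $\int r^{1+\delta}\le C(1+\mathcal I)$, and
\[
\mathcal I^2\le\int\psi'(r)|\nabla r|^2\int\frac1{\psi'(r)}\le C(1+\mathcal I).
\]
So $\mathcal I\le C$. It follows that $r$ is bounded in $L^{1+1/n}$ and that $1/\psi'(r)$ is bounded in $L^q$, where $q=(1+1/n)/(1+\delta)>1$. By H\"older's inequality, $\nabla r$ is bounded in $L^s$ for $s=2q/(q+1)\in(1,1+1/n)$. Letting $\eps\to0$ proves the first assertion.

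The flux $J=b\rho-\frac12\dv(a\rho)$ is therefore integrable on each strip and locally in $L^s$. It vanishes almost everywhere on $\{\rho=0\}$, so $J=\rho\tilde f$.

\emph{Step 2: decomposition into curves.} Choose $0=t_0<t_1<\cdots$ tending to infinity, with $\Prob(\tau=t_j)=0$ for $j\ge1$. By It\^o's formula, the field $F_j=(\rho,J)\one_{t_j<t<t_{j+1}}$ has space-time divergence $\alpha_j-\beta_j$, where
\[
\alpha_j=\Prob(Z_{t_j}\in\cdot\,,\ \tau>t_j),\qquad\beta_j=\Prob(Z_{\tau\wedge t_{j+1}}\in\cdot\,,\ \tau>t_j).
\]
These measures live on $\{t=t_j\}$ and $\{t>t_j\}$, so they are mutually singular. An integrable divergence-free field has integral zero. If $\vartheta F_j$ is divergence-free and $0\le\vartheta\le1$, then $\vartheta\rho=0$, and hence $\vartheta F_j=0$. Thus \ref{T4} applies and yields a measure $\Lambda_j$.

Take $\Xi=(1,\tilde f)/|(1,\tilde f)|$ in \ref{T4} and compare the two identities there. Almost every arc, parametrized by length, must satisfy $\dot\gamma=\Xi(\gamma)$ almost everywhere. Its time coordinate has an almost everywhere positive derivative, and so has an absolutely continuous inverse. The arc is therefore the graph of an absolutely continuous solution of $\dot x=\tilde f$. Taking $\Xi=(\phi,0)$ gives \ref{R2} on the strip.

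The restriction of $\beta_j$ to $\{t=t_{j+1}\}$ is $\alpha_{j+1}$. Disintegrate $\Lambda_{j+1}$ with respect to the initial point, and use the resulting kernel to prolong each curve that reaches time $t_{j+1}$. Represent the event $\{\tau=0\}$ by curves with $\tm=0$. The mass prolonged at $t_j$ is $\Prob(\tau>t_j)\to0$, so almost every curve ends after finitely many steps. The measure obtained satisfies \ref{R1}--\ref{R3}.
\end{proof}

\subsection{Optimality Conditions for the Constrained Problem}
Given multipliers $(\eta_0,\eta)$ and a costate field $\lambda$, put $G=\eta_0\Phi-\eta\cdot\Psi$. Following \cite{SGPT}, define the modified Hamiltonian and its minimum by
\[
\tilde H(z,v)=\lambda\cdot f(z,v)+\eta_0L(z,v)+\tfrac12\tr(a\nabla\lambda),\qquad H^*(z)=\min_{v\in U}\tilde H(z,v).
\]
Let $\mathcal Y$ be the set of vectors $\E\,\Psi(Z_\tau)$ produced by admissible strategies.

\begin{theorem}[Optimality conditions without boundary regularity]\label{thm:main}
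Let Assumption~\ref{ass} hold, and let $(u^*,D)$ be optimal for Problem \textup{(P)}, with alive density $\rho$. Then the pair has a characteristic representation, and there exist
\begin{itemize}[leftmargin=*]
\item multipliers $(\eta_0,\eta)\in\{0,1\}\times\R^k$, not both zero, and
\item a continuous field $\lambda:(0,\infty)\times\R^n\to\R^n$ that lies in $W^{1,2}_{p,\mathrm{loc}}(D_+)$ for all $p<\infty$,
\end{itemize}
with the following properties. For every characteristic representation $\Lambda$ and $\Lambda$-almost every curve with $\tm>0$, the set $\mathcal O=\{t\in(0,\tm):z(t)\in D_+\}$ is open and of full measure in $(0,\tm)$, and:
\begin{enumerate}[label=\textup{(OS\arabic*)},leftmargin=*]
\item\label{OS1} \textbf{Minimum condition.} For almost every $t\in\mathcal O$,
\[
\tilde H\big(z(t),u^*(z(t))\big)=H^*(z(t)).
\]
\item\label{OS2} \textbf{Costate equation.} The map $t\mapsto\lambda(z(t))$ is locally absolutely continuous on $\mathcal O$, and almost everywhere
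\[
\frac{\mathrm d}{\mathrm dt}\lambda(z(t))=-\eta_0\nabla L-(\nabla f)^\top\lambda-\tfrac12\nabla\tr(a\nabla\lambda)-(\nabla\lambda)\frac{\dv(a\rho)}{2\rho}.
\]
The right side is evaluated at $z(t)$, with the control frozen at $u^*(z(t))$.
\item\label{OS3} \textbf{Spatial transversality.} $\lambda(z(\tm))=\nabla G(z(\tm))$.
\item\label{OS4} \textbf{Feasibility and complementarity.} The vector $\bar y=\int\Psi(z(\tm))\dd\Lambda$ lies in $K$, and $\eta\cdot(y-\bar y)\ge0$ for all $y\in K$.
\item\label{OS5} \textbf{Free-time transversality.}
\[
\lim_{D_+\ni z\to z(\tm)}H^*(z)+\partial_tG(z(\tm))=0 .
\]
\end{enumerate}
If $0$ is an interior point of $\mathcal Y-K$, then $\eta_0=1$ can be taken.
\end{theorem}

\begin{remark}[Comparison with \cite{SGPT}]
Suppose that $\sigma$ depends only on $t$, that $k=1$ and $K=\{0\}$, and that $\eta_0=1$. Then $\dv(a\rho)/\rho=a\nabla\log\rho$, and \ref{OS2}--\ref{OS5} are the conditions with the same labels in \cite{SGPT}. If $u^*$ takes values in the interior of a Euclidean ball $U$ and $f,L$ are differentiable in $u$, then \ref{OS1} implies their stationarity condition.

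The classical flow assumed in \cite{SGPT} is covered as well. The image of $\mu_0$ under $x_0\mapsto(\tm(x_0),x(\cdot;x_0))$ satisfies \ref{R1} and \ref{R2} by hypothesis. Integrating $\frac{\mathrm d}{\mathrm dt}\phi(z(t))$ for test functions $\phi$ and comparing with It\^o's formula then gives \ref{R3}.
\end{remark}

\subsection{Examples}
In all the examples $n=1$, $f=0$ and $\sigma=1$. The first three have $L=0$, no constraint, and a standard Gaussian initial law.

\begin{example}[Smooth data do not give a smooth boundary]\label{ex:any}
Let $S\subset\ZZ$ be any closed set containing $\{t\ge2\}$. Choose a bounded smooth $\Phi\ge0$ with bounded derivatives and zero set $S$. The region $D=\ZZ\setminus S$ has cost zero, so it is optimal.
\end{example}

\begin{example}[The exceptional set can be large]
Let
\[
\Phi=(1-t)^2\big(t-\tfrac12+(|x|-1)_+^2\big).
\]
Waiting beyond $t=1$ never helps, so $D=\{t<1,\ V<\Phi\}$ is optimal by classical theory \cite{PSh}. We have $V\le0$ for $t\le1$, and $V=0$ for $\frac12\le t\le1$. Hence $D$ contains $[0,1)\times\{|x|>2\}$, and $D_+$ contains $(\frac12,1)\times\R$.

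On this strip $\lambda=\nabla V=0$ and $H^*=0$. On the segment $\{\frac12\}\times[-1,1]$, which is part of the boundary of $D_+$, we have $\partial_t\Phi=\frac14$. So the identity in \ref{OS5} fails on a segment that the unstopped process hits with positive probability. The exceptional set is null for the exit law, but it need not be polar or null for surface measure.
\end{example}

\begin{example}[Characteristics cannot always be stopped at first contact]\label{ex:polar}
For $\omega\in\{0,1\}^{\mathbb N}$ put $t_\omega=1+\sum_{j\ge1}\omega_j4^{-j}$ and $y_\omega=\sum_{j\ge1}\omega_j2^{-j}$. Let $S_0$ be the compact set of points $(t_\omega,y_\omega\sqrt{1+t_\omega})$. We show that $Z$ does not hit $S_0$; see \cite{TW} for the general theory of such polar sets.

Fixing the first $M$ digits of $\omega$ confines $(t_\omega,y_\omega)$ to a rectangle with sides $4^{-M}/3$ and $2^{-M}$. The images of these rectangles are $2^M$ cells that cover $S_0$. Each cell is visited with probability at most $C2^{-M}$, so the expected number of cells visited is at most $C$.

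Now start from a cell whose address has $\omega_j=0$. The $2^{M-j}$ cells whose addresses begin with $\omega_1\cdots\omega_{j-1}1$ come later by a time comparable to $4^{-j}$, at spatial distance $O(2^{-j})$. Each is visited with probability at least $c2^{j-M}$. By the strong Markov property, the cells with at least $M/4$ zero digits are therefore reached with probability at most $C/M$. The remaining cells are $o(2^M)$ in number. So $S_0$ is polar.

The region $D=\{t<2\}\setminus S_0$, which is optimal in Example~\ref{ex:any}, thus has $\tau=2$ almost surely. Its characteristics are $x(t)=x_0\sqrt{1+t}$, and all those with $x_0\in[0,1]$ meet $S_0$ before time $2$. Stopping them there gives the wrong exit law. For this reason Definition~\ref{def:rep} does not identify $\tm$ with a first exit time.
\end{example}

\begin{example}[The multiplier $\eta_0$ is needed]
Let $L=1$, $\Phi=0$, $\Psi=(x^2-1)^2$, $K=\{0\}$ and $\mu_0=\delta_0$. Feasibility means $|X_\tau|=1$, so $D=[0,\infty)\times(-1,1)$ is optimal.

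Suppose that the conclusions of Theorem~\ref{thm:main} held with $\eta_0=1$. By \ref{OS2} and the chain rule \eqref{chain}, $\partial_t\lambda+\frac12\lambda_{xx}=0$ in $D_+$. By \ref{OS3}, $\lambda(t,\pm1)=0$, so $\lambda$ extends across $x=1$ by odd reflection. By \ref{OS5}, $\lambda_x(t,1)=-2$. All spatial derivatives of the solution $\lambda-2(1-x)$ then vanish at $x=1$. Analyticity in $x$ gives $\lambda=2(1-x)$, which contradicts $\lambda(t,-1)=0$.
\end{example}

\section{Conclusion}
For $C^1$ data, a compact control set and uniformly elliptic uncontrolled noise, the optimality system of \cite{SGPT} for state-dependent stopping holds in Fritz John form at every optimal feedback pair. The reason is that optimal trajectories almost surely stop at points where the value function is differentiable, and that the characteristics can be given the same exit law. We have not determined when the characteristic representation is unique or induced by a map $x_0\mapsto\tm(x_0)$. Nor have we extended Theorems~\ref{thm:flow} and~\ref{thm:main} to controlled noise, for which the drift \eqref{ftilde} need not be defined.

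\appendix
\section{List of notation}
\begin{center}
\begin{tabular}{ll}
\hline
$z$, $Z_s$ & space-time point $(t,x)$ and process $(s,X_s)$\\
$\partial$, $\nabla$, $\partial^+$ & derivative in $z$, derivative in $x$, superdifferential\\
$\rho$, $\nu$, $D_+$ & alive density, exit law, part of $D$ where $\rho>0$\\
$\tilde f$, $J$ & transformed drift and flux $\rho\tilde f$\\
$\Lambda$, $\tm$ & characteristic representation and final time of a curve\\
$V_N$, $V$ & value functions for the costs $(\ell,G)$\\
$\eta_0$, $\eta$, $\lambda$ & multipliers and costate\\
$\tilde H$, $H^*$ & modified Hamiltonian and its minimum\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
A characteristic representation exists by Theorem~\ref{thm:flow}. The rest of the proof has five steps. Step~1 compares feedback pairs with general strategies, and Step~2 produces the multipliers. Step~3 proves interior regularity and the minimum condition. Step~4 derives the costate equation. Step~5 obtains the terminal conditions from Theorem~\ref{thm:fit}.

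\subsection{Step 1: Feedback pairs and general strategies}
The \emph{performance} of a strategy is the vector $(\mathcal J,\E\,\Psi(Z_\tau))\in\R^{1+k}$. Let $\mathcal R$ be the set of performances of admissible strategies. It is convex, since one may choose between two strategies by a coin toss at time $0$.

The next lemma is a technical step of classical type, and we claim no novelty for it. It uses Markovian mimicking \cite{Gyo} and the chattering and fixed point argument of relaxed control \cite{War}; compare \cite{FP} in discrete time.

\begin{lemma}\label{lem:pure}
Every point $y$ in the relative interior of $\mathcal R$ is the performance of an admissible feedback pair.
\end{lemma}

\begin{proof}
Let $d=\dim\mathcal R$; the case $d=0$ is trivial. Choose strategies whose performances $y_0,\dots,y_d$ span a $d$-simplex with $y$ in its relative interior. This property survives small changes of the $y_l$ within $\mathcal R$. We may therefore truncate the stopping times, round them up to a grid, and project the controls onto a finite net. These operations change the performances arbitrarily little, by admissibility, stability of \eqref{sde}, and \eqref{mom}. So we assume that all the stopping times take values in a grid $0<t_1<\dots<t_M$, and all the controls in a finite set $\{v_i\}$. Put $t_0=0$.

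\emph{Relaxed rules.} A relaxed rule $\pi=(q,p)$ consists of Borel probability weights $q_i(t,x)$ and Borel functions $p_j:\R^n\to[0,1]$, $1\le j\le M$, with $p_M=1$. Define its density $\rho^\pi$ on $(t_{j-1},t_j]$ by the Fokker--Planck equation with drift $\sum_iq_if(\cdot,v_i)$. The initial datum is $\mu_0$ if $j=1$, and $(1-p_{j-1})\rho^\pi(t_{j-1},\cdot)$ otherwise. Its performance is
\[
Y(\pi)=\sum_i\int\big(L(\cdot,v_i),0\big)\,q_i\,\rho^\pi\dd z+\sum_j\int(\Phi,\Psi)(t_j,x)\,p_j(x)\,\rho^\pi(t_j,x)\dd x .
\]
With the weak$^*$ topology of $L^\infty$, the relaxed rules form a compact metrizable space.

The map $Y$ is continuous. To see this, let $\pi^l\to\pi$. By \ref{T3}, a subsequence of the densities converges locally uniformly on each $(t_{j-1},t_j]\times\R^n$; to include the time $t_j$, prolong the equation beyond it with zero drift. By \eqref{mom}, the $m$-th moments are uniformly integrable. We can thus pass to the limit in the products $q_i^l\rho^{\pi^l}$ and $p_j^l\rho^{\pi^l}$. Uniqueness in \ref{T3} and induction on $j$ identify the limit density as $\rho^\pi$. Hence $Y(\pi^l)\to Y(\pi)$.

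\emph{Mimicking.} For the $l$-th strategy, the measure $\Prob(X_t\in\cdot\,,\ \tau\ge t)$ has a density $\rho^l(t,\cdot)$ for $t>0$, by Girsanov's theorem. Put
\[
q^l_i(t,x)=\Prob(u_t=v_i\mid X_t=x,\ \tau\ge t),\quad p^l_j(x)=\Prob(\tau=t_j\mid X_{t_j}=x,\ \tau\ge t_j).
\]
Let $y'=\sum c_ly_l$ be a point in the relative interior of the simplex. Define $\pi(y')$ by averaging the rules $(q^l,p^l)$ with weights proportional to $c_l\rho^l$, and by a fixed value where all $\rho^l$ vanish. This rule depends continuously on $y'$. By It\^o's formula and uniqueness, its density is $\sum c_l\rho^l$. Hence $Y(\pi(y'))=y'$.

\emph{Chattering.} Partition $(0,t_M)\times\R^n$ and $\R^n$ into cubes of side $h$. Given $\pi$, cut each space-time cube into consecutive slabs whose volume fractions are the averages of the $q_i$, and use the control $v_i$ on the $i$-th slab. In each spatial cube take the closed initial slab whose volume fraction is the average of $p_j$. The union $S_j$ of these slabs is closed, and $S_M=\R^n$.

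The resulting rule $P_h\pi$ is an admissible feedback pair, with continuation region $\ZZ\setminus\bigcup_j\{t_j\}\times S_j$. The map $P_h$ is continuous. It preserves the integral over each cube, so it tends to the identity uniformly as $h\to0$. Thus $Y(P_h\pi(y'))\to y'$ uniformly in $y'$.

Let $\mathcal B$ be a small closed ball around $y$ in the affine hull of $\mathcal R$. For small $h$, the continuous map $y'\mapsto y+y'-Y(P_h\pi(y'))$ sends $\mathcal B$ into itself. At a fixed point, given by Brouwer's theorem, $Y(P_h\pi(y'))=y$.
\end{proof}

\subsection{Step 2: The multipliers}
Let $(\mathcal J^*,\bar y)$ be the performance of the optimal pair. By Lemma~\ref{lem:pure}, the relative interior of $\mathcal R$ is disjoint from the convex set $(-\infty,\mathcal J^*)\times K$. Separation gives $(\eta_0,\eta)\ne0$ such that
\begin{equation}\label{sep}
\eta_0j-\eta\cdot y\ge\eta_0j'-\eta\cdot y'\qquad\text{for }(j,y)\in\mathcal R,\ j'\le\mathcal J^*,\ y'\in K .
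\end{equation}
Letting $j'\to-\infty$ shows that $\eta_0\ge0$, and we normalize $\eta_0\in\{0,1\}$.

Taking $(j,y)=(\mathcal J^*,\bar y)$ and $j'=\mathcal J^*$ proves \ref{OS4}, in view of \ref{R3}. If $\eta_0=0$, then \eqref{sep} says that the nonzero functional $\eta$ is nonpositive on $\mathcal Y-K$. This is impossible when $0$ is an interior point, which proves the last assertion of the theorem.

Taking $(j',y')=(\mathcal J^*,\bar y)$ shows that the pair is $(\ell,G)$-optimal for
\[
T=\infty,\qquad\ell=\eta_0L,\qquad G=\eta_0\Phi-\eta\cdot\Psi .
\]
Let $V$ be the associated value function, and set $\lambda=\nabla V$. By Theorem~\ref{thm:fit}, $\lambda$ is continuous on $(0,\infty)\times\R^n$.

\subsection{Step 3: Interior regularity and the minimum condition}
Let $Q=(t_1,t_2)\times B$ be a cylinder with $\overline Q\subset D_+$. Linear parabolic theory \cite[Ch.~VII]{Lie} gives a function $w\in C(\overline Q)$, lying in $W^{1,2}_{p,\mathrm{loc}}(Q)$ for all $p<\infty$, such that
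\begin{equation}\label{lin}
\partial_tw+\mathcal A^{u^*(z)}w+\ell(z,u^*(z))=0\quad\text{a.e.\ in }Q,
\end{equation}
and $w=V$ on the lateral boundary and at $t=t_2$.

Fix $t\in(t_1,t_2)$. On the event $\{t<\tau,\ X_t\in B\}$, the next exit time $\kappa$ from $Q$ precedes $\tau$. On this event, the It\^o--Krylov formula \cite[Ch.~2, \S10]{Kry} and \eqref{mart} give
\[
w(Z_t)=\E\Big[\int_t^\kappa\ell+V(Z_\kappa)\,\Big|\,\F_t\Big]=V(Z_t).
\]
Since $\rho>0$ in $Q$ and both functions are continuous, $w=V$ in $Q$. So $V$ lies in $W^{1,2}_{p,\mathrm{loc}}(D_+)$ and solves \eqref{lin} in $D_+$.

By Dini's theorem, $V_N\to V$ locally uniformly in $\{t>0\}$. Hence \ref{D3} gives $\partial_tV+\min_v(\mathcal A^vV+\ell(\cdot,v))\ge0$ in the viscosity sense. This inequality holds almost everywhere in $D_+$, because for $p>n+2$ a function in $W^{1,2}_p$ has a parabolic second-order expansion at almost every point. Comparing with \eqref{lin}, we find that almost everywhere in $D_+$
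\begin{equation}\label{hjb}
\partial_tV+\tfrac12\tr(a\nabla^2V)+h_*=0,\qquad h_*(z)=\min_{v\in U}\big[\lambda(z)\cdot f(z,v)+\ell(z,v)\big],
\end{equation}
and that $u^*(z)$ attains the minimum.

By Sobolev embedding, $\lambda$ is locally H\"older in $D_+$, and hence so is $h_*$. Interior Schauder theory \cite[Ch.~IV--V]{Lie} gives $V\in C^{1,2}(D_+)$. Then $h_*$ is locally Lipschitz in $x$, locally uniformly in $t$. Interior $W^{1,2}_p$ estimates for spatial difference quotients of \eqref{hjb} give $\lambda\in W^{1,2}_{p,\mathrm{loc}}(D_+)$. Moreover,
\begin{equation}\label{Ht}
H^*=-\partial_tV\quad\text{everywhere in }D_+ .
\end{equation}

Let $\Lambda$ be any characteristic representation. By \ref{R2}, almost every curve spends no time outside $D_+$, and no time in a given Lebesgue-null set. This proves the assertion about $\mathcal O$, and \ref{OS1}.

\subsection{Step 4: The costate equation}
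At almost every $z=(t,x)\in D_+$, the function $h_*(t,\cdot)$ is differentiable and $u^*(z)$ attains the minimum in \eqref{hjb}. For such $z$, the function
\[
x'\mapsto\lambda(t,x')\cdot f(t,x',u^*(z))+\ell(t,x',u^*(z))-h_*(t,x')
\]
is nonnegative and vanishes at $x'=x$. Its gradient vanishes there too. Since $\nabla\lambda=\nabla^2V$ is symmetric, this means that $\nabla h_*=(\nabla\lambda)f+(\nabla f)^\top\lambda+\nabla\ell$. Differentiating \eqref{hjb} in $x$, we obtain almost everywhere in $D_+$
\begin{equation}\label{adj}
\partial_t\lambda+(\nabla\lambda)f=-\eta_0\nabla L-(\nabla f)^\top\lambda-\tfrac12\nabla\tr(a\nabla\lambda).
\end{equation}

It remains to justify the chain rule along characteristics. Let $g=\phi\lambda$ with $\phi\in C_c^\infty(D_+)$, and let $g_j$ be mollifications of $g$. They converge uniformly, and $\partial g_j\to\partial g$ in every $L^p$ with $p<\infty$. By \ref{R2} and the $L^s$ bound of Theorem~\ref{thm:flow},
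\[
\iint_0^{\tm}\big(|\partial g_j-\partial g|(1+|\tilde f|)\big)(z(t))\dd t\dd\Lambda=\int|\partial g_j-\partial g|\,(\rho+|J|)\dd z\longrightarrow0 .
\]
Along a subsequence, the inner integral tends to zero for almost every curve. The classical chain rule for $g_j(z(t))$ then passes to the limit. Use a sequence of cutoffs $\phi$ that equal one on open sets exhausting $D_+$. For almost every curve, $\lambda(z(\cdot))$ is then locally absolutely continuous on $\mathcal O$, with
\begin{equation}\label{chain}
\frac{\mathrm d}{\mathrm dt}\lambda(z(t))=\big(\partial_t\lambda+(\nabla\lambda)\tilde f\big)(z(t)).
\end{equation}
Substituting \eqref{ftilde} and \eqref{adj} gives \ref{OS2}.

\subsection{Step 5: The terminal conditions}
By Theorem~\ref{thm:fit}, the relations \eqref{fit} hold at $\nu$-almost every point with $t>0$. By \ref{R3}, they hold at $z(\tm)$ for almost every curve with $\tm>0$. Their spatial part is \ref{OS3}.

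The point $z(\tm)$ lies in the closure of $D_+$, since $\mathcal O$ has full measure. The function $V$ is differentiable at every point of $D_+$. So the time part of \eqref{fit} and the identity \eqref{Ht} give \ref{OS5}. \qed

\end{document}
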